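# Q-learning under the Low Variance Condition without a Gap: Polynomial in the Dimension, Doubly Exponential in the Variance Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Du, Luo, Wang and Zhang showed that a linear optimal $Q$-function can be learned from polynomially many trajectories when the MDP has a suboptimality gap and satisfies a low variance condition with constant $C$. We determine what the low variance condition achieves without the gap.

With $K$ actions, dimension $d$ and horizon $H$, we find an $\epsilon$-optimal policy from $(dHK/\epsilon)^{O(K^C)}$ trajectories and no simulator. The gap is therefore unnecessary for fixed $K$ and $C$. Our main result is that this doubly exponential dependence on $C$ is nearly optimal: for every $K\ge2$ and large $C$, any algorithm needs $d^{K^{\Omega(C/\log^4C)}}$ trajectories as $d\to\infty$, even if it knows the transitions. The proof uses *quadratic codes*, which express the squared distance between integers exactly as a weighted Hamming distance between short words. We build nearly optimal ones from fast multiplication circuits.

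## 1 Introduction

The basic hypothesis behind $Q$-learning with linear features is that the optimal $Q$-function is linear in them. By itself, this hypothesis does not permit sample-efficient learning [14]. An early positive result for stochastic systems, due to Du et al. [4], adds two assumptions. One is a gap $\gamma$ between optimal and suboptimal actions. The other is the *low variance condition*: at every level, the second moment of a deterministic policy's suboptimality is at most $C$ times its squared mean. Their algorithm, DMQ, has sample complexity polynomial in $d,H,K,C,1/\gamma$ and $1/\epsilon$.

Wang et al. [13] kept the gap, removed the low variance condition, and proved an exponential lower bound. We consider the opposite direction.

> *What does the low variance condition buy when there is no gap, and at what price in $C$?*

Deterministic transitions satisfy the condition with $C=1$. For them, a polynomial bound of degree $O(K)$ is known when a simulator is available [16]. One might expect a larger $C$ to contribute a polynomial factor, as it does for DMQ, or at worst to multiply the degree. In fact it enters the degree exponentially.

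**Our Contributions.**

**Theorem 1.1 (Main Theorem, informal).** *Suppose $Q^*$ is linear and the low variance condition holds. For fixed $K\ge 2$ and $C$, a number of trajectories polynomial in $d$, $H$ and $1/\epsilon$ suffices. The least possible degree of this polynomial is $O(K^C)$ and, once $C$ exceeds an absolute constant, at least $K^{\Omega(C/\log^4C)}$.*

The upper bound starts from an exact description of the low variance condition. It says that a deterministic policy reaches each state where the action matters with probability either zero or at least $1/C$. An average Bellman error is then a minimum of $K^C$ affine functions of the parameter.

The lower bound shows that the $K^C$ combinations of actions matter, although an agent only ever faces one state at a time. It has two new ingredients. Quadratic codes make $k$ separate $K$-way choices behave like one choice among $K^{\Omega(k/\log^4k)}$ alternatives. A recursive MDP then repeats this choice many times without making any decision rare, by running subproblems one after another and forgetting each when it ends.

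### 1.1 Organization

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 introduces quadratic codes. Section 5 gives the algorithm, Section 6 the lower bound, and Section 7 the remaining questions. The appendices contain all proofs.

## 2 Related Work

Linear $Q^*$ is learnable when both transitions and rewards are deterministic [17]. Given a gap, it is also learnable with a generative model [3], with limited revisiting [10], or under low variance [4, 13]. The latter four guarantees become vacuous as $\gamma\to0$.

The closest upper bound is TensorPlan [15]. Weisz et al. [16] extended it to linear $Q^*$ with deterministic transitions and noisy rewards, using $(dH/\epsilon)^{O(K)}$ simulator queries. We borrow its idea of multiplying affine Bellman errors, and combine it with optimistic elimination as in [8]. Theorem 5.1 recovers a bound of the same form at $C=1$ without a simulator, and covers stochastic transitions for every $C$.

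The lower bounds in [13, 14, 16] need the number of actions to grow with $\min(d,H)$. The case of stochastic transitions and fixed $K$ is left open in [16]. Theorem 6.1 excludes a polynomial bound in that case, and nearly determines how the degree grows with $C$. From [14, 16] we take the scheme of repeatedly guessing a secret while values shrink, including the multiplicative form of the value of a guess. The use of nearly orthogonal features in such bounds goes back to [3].

Quadratic codes are related to parametric programs with many breakpoints [2] and to Hrubeš's logarithmic bound on the nonnegative rank of the matrix $(y-z)^2$ [7]. The factors in his bound take many values, whereas each of our coordinates may take only $K$. Our construction uses signed digits [1], fast convolution [11, 12], and the near/far decomposition of the fast multipole method [6].

## 3 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, use $\mathbf 1[\cdot]$ for indicators, and use $\|\cdot\|$ for the Euclidean norm. Logarithms have base two.

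**Markov Decision Processes.** We use the model of [4]. The state space is standard Borel and is divided into levels $\mathcal S_1,\dots,\mathcal S_H$. There is a fixed start state $s_1$, and the action set is $[K]$ with $K\ge2$. Rewards may be random, are nonnegative, and sum to at most one on each trajectory.

A deterministic policy $\pi$ is a measurable map from states to actions, and $\mathcal D_h^\pi$ is the law of $s_h$ under $\pi$. The functions $V^\pi,V^*,Q^*$ have their usual meanings. A policy is $\epsilon$-optimal if $V^\pi(s_1)\ge V^*(s_1)-\epsilon$. The learner observes whole trajectories started at $s_1$.

**Assumption 3.1 (Low Variance [4]).** *For all $h$ and all deterministic $\pi$,*
$$\mathbb E_{s\sim\mathcal D_h^\pi}\big[(V^*(s)-V^\pi(s))^2\big]\le C\,\Big(\mathbb E_{s\sim\mathcal D_h^\pi}\big[V^*(s)-V^\pi(s)\big]\Big)^2 .$$

We take $C$ to be a positive integer. Call $s$ a *decision state* if $Q^*(s,a)<V^*(s)$ for some $a$.

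**Lemma 3.1.** *Assumption 3.1 holds if and only if, for all $h$ and deterministic $\pi$, the restriction of $\mathcal D_h^\pi$ to decision states consists of point masses, each of size at least $1/C$.*

The distribution on the other states is unrestricted.

**Function Approximation.** The learner knows a feature map $\phi:\mathcal S\to\mathbb R^d$.

**Assumption 3.2 (Linear $Q^*$).** *There are vectors $\theta_h^a$ with $Q^*(s,a)=\phi(s)^\top\theta_h^a$ for all $s\in\mathcal S_h$ and $a\in[K]$. Moreover, $\|\phi(s)\|\le1$ and $\|\theta_h^a\|\le1$.*

## 4 Quadratic Codes

**Definition 4.1.** A *quadratic code* of length $k$ and size $Y$ over $[K]$ is a map $\alpha:\{0,\dots,Y-1\}\to[K]^k$ with the following property. For each $z$ there are costs $c_1^z,\dots,c_k^z:[K]\to[0,\infty)$ such that $c_i^z(a)=0$ exactly when $a=\alpha_i(z)$, and
$$\sum_{i=1}^kc_i^z(\alpha_i(y))=(y-z)^2\qquad\text{for all }y .$$

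To see the use of this definition, let $\lambda_z$ be "prices" that approximate $\mathbf 1[z=y]$. Each coordinate has a strict optimum, so sufficiently small errors in the prices do not move it. Hence
$$\sum_{i=1}^k\max_{a\in[K]}\Big(-\sum_z\lambda_zc_i^z(a)\Big)=-\sum_z\lambda_z(y-z)^2. \tag{1}$$
The left side has the form of a Bellman backup over $k$ successor states. The right side is *exactly* linear in the prices and quadratic in $y$. Thus approximate indicators, which need few features, yield an exact linear representation of a backup.

Codewords are distinct, so $Y\le K^k$. The unary code over two symbols has $Y=k+1$. The next theorem comes close to the upper bound.

**Theorem 4.1.** *There are absolute constants $c_0,k_0>0$ such that, for all $K\ge2$ and $k\ge k_0$, there is a quadratic code of length $k$ over $[K]$ of size at least $K^{c_0k/\log^4k}$.*

## 5 Sample-Efficient Q-learning without a Gap

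Let $\Theta$ initially contain all tuples $\vartheta=(\vartheta_h^a)$ with $\|\vartheta_h^a\|\le1$. Put $Q_\vartheta(s,a)=\phi(s)^\top\vartheta_h^a$ on $\mathcal S_h$, and $Q_\vartheta=0$ at level $H+1$. The parameters $T,N,\eta$ are set in Appendix A.

**Algorithm 1.** For $t=1,\dots,T$:

1. Choose $\vartheta_t\in\Theta$ maximizing $\max_aQ_\vartheta(s_1,a)$. Let $\pi_t$ be its greedy policy, with ties broken by index. Collect $N$ trajectories with $\pi_t$, and let $\hat{\mathbb E}_t$ denote the average over them.
2. If $\max_aQ_{\vartheta_t}(s_1,a)\le\hat{\mathbb E}_t[\sum_hr_h]+\epsilon/2$, return $\pi_t$.
3. Call a state *frequent* if it occurs in more than $N/(C+1)$ of these trajectories. Let $W_\vartheta(s)=\max_aQ_\vartheta(s,a)$ for frequent $s$, and $W_\vartheta(s)=Q_\vartheta(s,\pi_t(s))$ otherwise. Define
$$\mathcal E_{t,h}(\vartheta)=\hat{\mathbb E}_t\big[Q_\vartheta(s_h,a_h)-r_h-W_\vartheta(s_{h+1})\big].$$
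4. Remove from $\Theta$ every $\vartheta$ with $|\mathcal E_{t,h}(\vartheta)|>\eta$ for some $h$.

The algorithm fails if $\Theta$ becomes empty or the loop ends.

**Theorem 5.1.** *Let $\epsilon,\delta\in(0,1)$. Under Assumptions 3.1 and 3.2, Algorithm 1 uses $(dHK/\epsilon)^{O(K^C)}\log(2/\delta)$ trajectories and returns an $\epsilon$-optimal policy with probability at least $1-\delta$.*

## 6 A Doubly Exponential Lower Bound

**Theorem 6.1.** *There are absolute constants $c_1,C_0>0$ with the following property. Fix $K\ge2$ and $C\ge C_0$. For all sufficiently large $d$, there are $H\le d^{o(1)}$, $\epsilon\ge d^{-o(1)}$, and a family of MDPs satisfying Assumptions 3.1 and 3.2, all with the same transitions and features. Any algorithm that returns an $\epsilon$-optimal policy with probability at least $1/2$ on every member needs at least*
$$d^{\,K^{c_1C/\log^4C}}$$
*trajectories.*

We outline the proof, which is in Appendix B. The MDP hides a word $u$ over an alphabet of size $q$. The agent writes a guess, and the value of the guess is a quartic polynomial in the number $x$ of correct symbols.

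While $x<m$, where $m$ is about the square root of the size of the code, identity (1) produces this value entirely from later values. The immediate reward then reveals nothing about $u$. A blind guess reaches $x\ge m$ with probability about $q^{-m}$, whereas the features have dimension only $q^{5+o(1)}$.

The prices in (1) must themselves be values in the MDP. We realize them by smaller copies of the same game. Placing these copies on separate branches would divide the probability at each recursive step and violate low variance. We place them in series instead, and let an action change the small probability of skipping an initial segment of them. Every copy is then played with probability at least $1/2$.

## 7 Discussion

**The Exact Degree.** The logarithm of the optimal degree lies between $\Omega(C\log K/\log^4C)$ and $C\log K+O(1)$. The factor $\log^4C$ comes only from Theorem 4.1, and quadratic codes of size $K^{\Omega(k)}$ would remove it. Our lower bound takes $d$ large in terms of $K$ and $C$. We have not determined the complexity when all three grow together.

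**Simulators.** The proof of Theorem 6.1 also bounds the number of queries to a generative model. A query returns one reward, which involves at most one guess or one coin in the argument of Appendix B.

**Computation.** Unlike DMQ, Algorithm 1 is not computationally efficient. Without a gap, a polynomial-time algorithm would imply $\mathsf{NP}=\mathsf{RP}$, already for deterministic transitions and a constant number of actions [9].

## A Proof of Theorem 5.1

Auxiliary notation is local to each appendix.

*Proof of Theorem 5.1.* Set
$$A=K^C,\qquad D=(1+dHK)^A,\qquad R=\sqrt{3(1+HK)},\qquad\tau=\Big(\frac{\epsilon}{2HR}\Big)^A.$$
Let $T=O(D\log(D/\tau))$ be the least positive integer with $2^T>(1+2T/\tau^2)^D$. Put $\eta=\tau/\sqrt{2T}$, and let $N$ be a large constant multiple of $(\eta^{-2}+C^4)\log(2THC/\delta)$. Then $TN$ is within the stated bound.

By Lemma 3.1, Hoeffding's inequality and a union bound, with probability at least $1-\delta$ the following hold in every iteration:

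- every decision state that is sampled is frequent;
- $|\hat{\mathbb E}_t[Q^*(s_h,a_h)-r_h-V^*(s_{h+1})]|\le\eta$ for all $h$;
- the average return is within $\epsilon/2$ of $V^{\pi_t}(s_1)$.

The first item gives $W_\theta=V^*$ on all sampled states, where $\theta$ is the true parameter. By the second, $\theta$ is never removed, so $\max_aQ_{\vartheta_t}(s_1,a)\ge V^*(s_1)$. By the third, any returned policy is $\epsilon$-optimal.

Suppose no iteration returns. Since $\pi_t$ is greedy for $\vartheta_t$, the sum $\sum_h\mathcal E_{t,h}(\vartheta_t)$ telescopes to $\max_aQ_{\vartheta_t}(s_1,a)-\hat{\mathbb E}_t[\sum_hr_h]$. Hence $\mathcal E_{t,h}(\vartheta_t)>\epsilon/(2H)$ for some $h=h(t)$.

Level $h+1$ has at most $C$ frequent states. Listing all assignments of actions to them, with repetitions if needed, gives
$$\mathcal E_{t,h}(\vartheta)=\min_{j\in[A]}\langle p_{t,j},(1,\vartheta)\rangle,\qquad\|p_{t,j}\|\le\sqrt3 .$$
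Define vectors in $\mathbb R^D$, each of norm at most one, by
$$x_t=\bigotimes_{j=1}^A\frac{p_{t,j}}{\sqrt3},\qquad y_t=\Big(\frac{(1,\vartheta_t)}{\sqrt{1+HK}}\Big)^{\otimes A}.$$
Then $\langle x_t,y_t\rangle\ge\tau$. For $i<t$, the parameter $\vartheta_t$ survived iteration $i$. So one factor of $\langle x_i,y_t\rangle$ has absolute value at most $\eta$, and the others at most one.

We finish with the usual determinant argument [4, 5]. Let $\Sigma_t=\frac{\tau^2}2I+\sum_{i<t}x_ix_i^\top$. Then $y_t^\top\Sigma_ty_t\le\tau^2/2+T\eta^2=\tau^2$, and Cauchy–Schwarz gives $x_t^\top\Sigma_t^{-1}x_t\ge1$. The determinant therefore at least doubles at each step. Thus $2^T\le(1+2T/\tau^2)^D$, a contradiction. ∎

*Proof of Lemma 3.1.* Suppose Assumption 3.1 holds, and let $U\subseteq\mathcal S_h$ be a set of decision states with $\mathcal D_h^\pi(U)>0$. Let $\pi'$ follow $\pi$ before level $h$, take a worst action on $U$, and act optimally everywhere else. Then $X=V^*(s_h)-V^{\pi'}(s_h)$ is positive exactly on $U$. By Cauchy–Schwarz,
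$$0<(\mathbb EX)^2\le\mathcal D_h^\pi(U)\,\mathbb EX^2\le C\,\mathcal D_h^\pi(U)\,(\mathbb EX)^2 .$$
So every set of decision states has mass zero or at least $1/C$. This excludes both a non-atomic part and smaller point masses.

Conversely, let $g_h=V^*(s_h)-Q^*(s_h,\pi(s_h))\ge0$. It vanishes outside decision states. If these have masses $p_i\ge1/C$ and $g_h$ takes values $v_i$ on them, then
$$\mathbb Eg_h^2=\sum_ip_iv_i^2\le C\sum_ip_i^2v_i^2\le C(\mathbb Eg_h)^2.$$
Now $X=V^*(s_h)-V^\pi(s_h)$ equals $\mathbb E[\sum_{h'\ge h}g_{h'}\mid s_h]$. The Jensen and Minkowski inequalities give $\|X\|_{L^2}\le\sum_{h'\ge h}\|g_{h'}\|_{L^2}\le\sqrt C\,\mathbb EX$. ∎

## B Proof of Theorem 6.1

**Parameters.** Let $k=\lfloor C/2\rfloor$. Take the code of length $k$ from Theorem 4.1, let $Y$ be its size, and put $m=\lfloor\sqrt Y\rfloor$. We use only the codewords of perfect squares. For $0\le j<m$, abbreviate $\alpha_i(j^2)$ and $c_i^{j^2}$ to $\alpha_i(j)$ and $c_i^j$. Thus
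$$\sum_ic_i^j(\alpha_i(x))=(x^2-j^2)^2\qquad(0\le x,j<m).\tag{2}$$
Let $c_{\min}$ and $c_{\max}$ be the smallest and largest positive costs, and let $\kappa=c_{\min}/(2c_{\max})$.

Asymptotic notation refers to an integer $M\to\infty$ with $K$ and $C$ fixed. Set
$$b=M^2,\qquad q=2^b,\qquad L=\lceil mb/\log M\rceil,\qquad\zeta=1/(2Lmc_{\max}).$$

**Guesses and prices.** Let $\Sigma=\{0,1\}^b$. The secret is $u\in\Sigma^M$. A *guess* is $w\in(\Sigma\cup\{\bot\})^M$, where $\bot$ is a blank. Write $x=x(w,u)=|\{l:w_l=u_l\}|$.

Choose unit vectors $v(z)\in\mathbb R^p$ for $z\in\Sigma$ whose pairwise inner products are at most $M^{-7}$ in absolute value. Normalized random sign vectors achieve this with $p=O(M^{16})$. Put $v(\bot)=0$ and $\xi_l=\langle v(w_l),v(u_l)\rangle$, and define
$$\chi_j(w,u)=\sum_{S\subseteq[M],\,|S|=j}\ \prod_{l\in S}\xi_l\prod_{l\notin S}(1-\xi_l).$$
Each pair $(\xi_l,1-\xi_l)$ is within $2M^{-7}$ in $\ell_1$ of $(\mathbf 1[w_l=u_l],\mathbf 1[w_l\ne u_l])$. Taking tensor products gives
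$$\sum_j\big|\chi_j-\mathbf 1[x=j]\big|\le(1+2M^{-7})^M-1=O(M^{-6}).\tag{3}$$

The prices are $\lambda_j=\chi_j-\kappa\mathbf 1[j=0]$ for $0\le j<m$, and we set $\lambda_{-1}=\lambda_m=0$. Note that $|\lambda_j|\le2$. Define two more functions of $(w,u)$:
$$f_i(a)=-\sum_{j=0}^{m-1}\lambda_jc_i^j(a),\qquad g=1-\frac1\kappa\sum_{j=0}^{m-1}\lambda_j(x^2-j^2)^2 .$$
By (3), and since $\chi_j(u,u)=0$ for $j<M$,
$$g(w,u)=1+x^4+O(M^{-2}),\qquad g(u,u)=1+M^4.\tag{4}$$

Suppose $x<m$. Then $f_i(a)=-c_i^x(a)+\kappa c_i^0(a)+o(1)$. This is at least $-o(1)$ at $a=\alpha_i(x)$, and at most $-c_{\min}/2+o(1)$ elsewhere. So $\alpha_i(x)$ is the maximizer, and (2) gives the exact identity
$$\sum_i\max_af_i(a)=\kappa(g-1)\qquad\text{whenever }x<m.\tag{5}$$

Given $F:\Sigma^M\to[-1,1]$, extend it by zero to guesses containing a blank, and let
$$A_F(w)=10M+3\,|\{l:w_l=\bot\}|+F(w),\qquad G_F(w,u)=\frac{A_F(w)\,g(w,u)}{1+M^4}-10M .$$
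Then $G_F(u,u)=F(u)$.

**The MDP.** We define a fragment $\mathrm{Game}(t,\sigma,F)$ recursively. For $t=0$ it is a single state, with a reward in $\{-1,1\}$ of mean $\sigma F(u)$. We call this reward a *coin*. For $t\ge1$ it has four phases. Unspecified rewards are zero, and actions have no effect except as stated.

1. *Guess.* For each $l\in[M]$ in turn, the agent writes $b$ bits, one per step. In one more step it either keeps them as $w_l$ or sets $w_l=\bot$. Actions beyond the second duplicate the first. Once $w$ is complete, put
$$\sigma'=\frac{4k}{\zeta\kappa}\cdot\frac{\sigma A_F(w)}{1+M^4}.$$
2. *Split.* The agent receives the reward
$$r=\sigma G_F(w,u)-\frac{\zeta\sigma'}{4k}\sum_i\max_af_i(a)$$
and moves to one of $k$ choice states, chosen uniformly.
3. *Choice.* At choice state $i$, action $a$ skips children $0,\dots,j$ with probability $\zeta c_i^j(a)$, for each $0\le j<m$. Otherwise nothing is skipped. Skipping means passing through waiting states for the duration of those children and then entering child $j+1$.
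4. *Children.* Children $j=0,\dots,m$ are played in order. Child $j$ is $\mathrm{Game}(t-1,\sigma',F_j)$, where $F_j=\big(\lambda_j(w,\cdot)-\lambda_{j-1}(w,\cdot)\big)/4$.

A state records its level and the guesses, possibly partial, of the games in progress. A choice state also records $i$, and a waiting state records its destination. Nothing else is recorded. In particular, the entry state of a child does not depend on $i$, on $a$, or on what happened in earlier children. Each game therefore has a single *exit*, the state that follows it, which is determined by its entry state.

Let $\mathcal M_u=\mathrm{Game}(L,1,0)$, whose exit has value zero. Its transitions do not depend on $u$. Its horizon satisfies
$$H\le(m+1)^{L+1}(M(b+1)+2)=q^{o(1)}.$$
For large $M$ we have $\sigma'/\sigma=O(L/M^3)\le1/M$. Hence every coin has mean at most $M^{-L}\le q^{-m}$ in absolute value, and all rewards lie in $[-11M,11M]$. By (5),
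$$r=\sigma\Big(\frac{A_F(w)}{1+M^4}-10M\Big)\qquad\text{whenever }x<m,\tag{6}$$
which does not depend on $u$.

*Proof of Theorem 6.1.* Replace the reward $r_h$ at every step by $(r_h+11M)/Z$. By Lemma B.2, the new optimal $Q$-function is $\langle\psi(s,a),\Phi(u)\rangle/Z$. Here $\psi$ is independent of $u$, the dimension is $q^{5+o(1)}$, both norms are at most $q^{o(1)}$, and $\|\Phi(u)\|=\|\Phi\|$ is the same for all $u$. Put
$$\phi(s)=\frac{\|\Phi\|}{Z}\big(\psi(s,1),\dots,\psi(s,K)\big),$$
and let $\theta_h^a$ equal $\Phi(u)/\|\Phi\|$ in block $a$ and zero elsewhere.

For a suitable $Z=q^{o(1)}$, the total reward lies in $[0,1]$ and Assumption 3.2 holds. Assumption 3.1 is unaffected by this change of rewards, and holds by Lemma B.3. Set $\epsilon=1/Z$. We continue in the original units, where the required accuracy is $1$.

Call a guess *good* if $x\ge m$. By Lemma B.1, $V^*(s_1)=0$, and the optimal value after a root guess $w$ is $G_0(w,u)\le0$. By (4), this value is at most $-9M$ unless $w$ is good. So a $1$-optimal policy makes a good root guess with probability at least $1/2$.

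Draw $u$ uniformly. Any fixed guess is good with probability at most $M^mq^{-m}$. Let $\mathcal M_\varnothing$ be the MDP in which all coins are fair and every split reward is given by (6). Couple two runs of an $N$-trajectory algorithm, one in $\mathcal M_u$ and one in $\mathcal M_\varnothing$, so that they agree until a good guess is made or a coin differs. Each trajectory contains at most $H$ guesses and $H$ coins, and the run in $\mathcal M_\varnothing$ is independent of $u$. The runs therefore differ with probability at most $NH(M^m+1)q^{-m}$.

The policy returned in $\mathcal M_\varnothing$ is also independent of $u$. By Markov's inequality, it is $1$-optimal in $\mathcal M_u$ with probability at most $2M^mq^{-m}$. Success probability $1/2$ thus requires
$$NH(M^m+1)q^{-m}+2M^mq^{-m}\ge\tfrac12,$$
that is, $N\ge q^{m-o(1)}$.

Given a large $d$, take the largest $M$ whose features fit in $\mathbb R^d$, and pad with zeros. Then $d=q^{5+o(1)}$, so $N\ge d^{m/5-o(1)}$. By Theorem 4.1, $m/6\ge K^{c_1C/\log^4C}$ for $C\ge C_0$ and suitable absolute constants. ∎

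**Lemma B.1 (Optimal Values).** *Consider $\mathrm{Game}(t,\sigma,F)$, and measure values relative to $V^*$ at its exit. The entry state has value $\sigma F(u)$. If $t\ge1$, then:*

1. *action $a$ at choice state $i$ has value $\zeta\sigma'f_i(a)/4$;*
2. *the split state has value $\sigma G_F(w,u)$;*
3. *a guess state with finished symbols $w_{<l}$ and current bits $z$ has value $\sigma G_F(\hat w,u)$. Here $\hat w=(w_{<l},u_l,u_{>l})$ if $z$ is a prefix of $u_l$, and $\hat w=(w_{<l},\bot,u_{>l})$ otherwise.*

*Proof.* We use induction on $t$, the case $t=0$ being immediate. By the induction hypothesis, the entry of child $j+1$ has value $\sigma'\sum_{j'>j}F_{j'}(u)=-\sigma'\lambda_j/4$. For $j=-1$ this is zero. Item 1 follows, and item 2 then follows from the definition of $r$.

For item 3, we show that two operations increase $A_Fg$.

- *Erasing a wrong symbol.* This raises $A_F\le13M+1$ by at least $2$. It leaves $x$ unchanged, so by (4) it multiplies $g$ by at least $1-O(M^{-2})$.
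- *Filling a blank correctly.* This lowers $A_F\ge10M$ by at most $4$. For $0\le x<M$ we have $1+(x+1)^4\ge(1+1/M)(1+x^4)$. So $A_Fg$ is multiplied by at least $(1-0.4/M)(1+1/M)(1-O(M^{-2}))>1$.

These operations turn any completion of the partial guess into $\hat w$, which is itself a completion. This proves item 3. At the entry state $\hat w=u$, and $G_F(u,u)=F(u)$. ∎

**Lemma B.2 (Linearity).** *There is a map $\Phi$ into dimension $q^{5+o(1)}$, with $\|\Phi(u)\|=q^{o(1)}$ independent of $u$, such that in $\mathcal M_u$,*
$$Q^*(s,a)+11M(H-h+1)=\langle\psi(s,a),\Phi(u)\rangle\qquad(s\in\mathcal S_h).$$
*The vectors $\psi(s,a)$ do not depend on $u$ and have norm at most $q^{o(1)}$.*

*Proof.* Let $e(u)$ list the indicators $\mathbf 1[z\text{ is a prefix of }u_l]$ over all $l\in[M]$ and all bit strings $z$ of length $0,\dots,b$. Set
$$\Phi(u)=e(u)^{\otimes5}\otimes\bigotimes_{l=1}^M(1,v(u_l))^{\otimes2}.$$
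Its dimension is $((2q-1)M)^5(p+1)^{2M}=q^{5+o(1)}$, and its norm is $(M(b+1))^{5/2}2^M$.

A *monomial* is a product of at most five prefix indicators and, for each $l$, at most two factors of the form $\langle v(z),v(u_l)\rangle$. Every monomial, including the constant $1$, is the inner product of $\Phi(u)$ with a fixed vector of norm at most one. It suffices to expand each value into monomials whose coefficients have absolute sum, or *weight*, at most $q^{o(1)}$.

Let $\hat w$ consist of a fixed initial segment followed by the remaining symbols of $u$. A complete fixed guess is a special case. As a function of $u$, the price $\lambda_j(\hat w,u)$ has weight $O(3^M)$, with no indicators and at most one factor for each $l$. The same holds for $F(\hat w)$, for every $F$ that occurs in the construction. Also, $x(\hat w,u)$ is a sum of $M$ constants and prefix indicators.

Hence $G_F(\hat w,u)$ has weight $2^{O(M)}$, with at most four indicators and two factors for each $l$ in each monomial. The case distinction in Lemma B.1(3) uses the fifth indicator. So all relative values in Lemma B.1 have weight $2^{O(M)}$.

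The value of an exit or a waiting state is a sum of at most $H$ terms $\sigma F(u)$, one for each pending game, and these are determined by the state. Finally, at a guess state $Q^*(s,a)$ is the value of the deterministic successor. The total weight is $H2^{O(M)}=q^{o(1)}$. ∎

**Lemma B.3 (Low Variance).** *$\mathcal M_u$ satisfies Assumption 3.1 with constant $2k\le C$.*

*Proof.* Fix a deterministic policy. The entry state of a game determines its guess, and hence the entry states of all its children. By induction, each node of the recursion tree has a single reachable entry state and a single guess.

Given that a game is entered, each child is skipped with probability at most $\zeta mc_{\max}=1/(2L)$. So every node is entered with probability at least $(1-1/(2L))^L\ge1/2$. Only guess states and choice states can be decision states, and each reachable one has probability at least $1/(2k)$. Lemma 3.1 applies. ∎

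## C Proof of Theorem 4.1

*Proof of Theorem 4.1.* Let $B\ge100$ be an integer and $n\ge2$ a power of two. We encode the integers $0\le y<B^{n-1}$. Their base-$B$ digits are $y_0,\dots,y_{n-1}$, with $y_{n-1}=0$, and we put $y_i=0$ for $i<0$. For an interval $I$, write $y(I)=\sum_{i\in I}B^iy_i$. Let $\nu\ge4$ be a power of two, an absolute constant fixed in Step 4.

A *gate* is any function of three base-$B$ digits whose output is a digit. A *wire* is an input digit or a gate. A *bag* is a tuple of at most $\nu+2$ wires. We will choose $O(n\log^4n)$ bags, independently of $z$, and their values will form the codeword.

For functions of $y$, write $P\succeq P'$ if $P-P'$ is a sum of nonnegative functions, each depending only on one chosen bag. In particular, a pointwise inequality between functions of a single bag is an instance of $\succeq$. Fix $z$. The main task is to prove (9) below.

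**Step 1: signed digits.** Let $t_{i+1}\in\{-1,0,1\}$ be the integer nearest to $(y_i-z_i)/B$, with ties broken toward zero. Define
$$\rho_i=y_i-z_i+t_i-Bt_{i+1},\qquad e_i=\mathbf 1[\rho_i\ne0].$$
Then $\rho_i$ depends only on $(y_{i-1},y_i)$, and $|\rho_i|\le B/2+1$. Since $t_0=t_n=0$, we have $y-z=\sum_{i=0}^{n-1}B^i\rho_i$. We will use the following fact.

$(*)$ *Given $y_{i-1}$, exactly one digit $y_i$ makes $\rho_i=0$.*

Indeed, $\rho_i=0$ forces $y_i\equiv z_i-t_i\pmod B$. For this digit, $y_i-z_i+t_i=Bt$ for an integer $t$. The integer nearest to $t-t_i/B$ is $t$, so $\rho_i=0$.

**Step 2: near and far pairs.** Let $I=[a,a+\ell)\subseteq[0,n)$ be a dyadic interval with $\ell\le n/2$, and let its dyadic parent begin at $a'$. Put
$$J(I)=[a'-2\nu\ell,\ a-\nu\ell)\cap[0,n).$$
For each $i$, the sets $J(I)$ with $I\ni i$ partition $[0,i-\nu)$. Write $\rho(I)=\sum_{i\in I}B^i\rho_i$ and $\tau_i=\sum_{j=1}^{\nu}B^{-j}\rho_{i-j}$. Then
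$$(y-z)^2=\sum_iB^{2i}(\rho_i^2+2\rho_i\tau_i)+2\sum_I\rho(I)\rho(J(I)).\tag{7}$$

**Step 3: near pairs.** Choose the bags $(y_{i-\nu-1},\dots,y_i)$. Let $b_i=\mathbf 1[|\rho_i|\ge B/4]$ and
$$T_i=\rho_i^2+2\rho_i\tau_i+\tfrac1{20}b_{i-1}-\tfrac{B^2}{20}b_i .$$
Since $b_{-1}=b_{n-1}=0$, the added terms telescope, and the first sum in (7) equals $\sum_iB^{2i}T_i$.

We always have $|\tau_i|\le(B/2+1)/(B-1)\le0.52$, and $|\tau_i|\le0.26$ when $b_{i-1}=0$. There are four cases.

- If $\rho_i=0$, then $T_i\ge0$.
- If $|\rho_i|=1$, then $T_i\ge\min(1-1.04+0.05,\ 1-0.52)=0.01$.
- If $2\le|\rho_i|<B/4$, then $T_i\ge\rho_i^2-1.04|\rho_i|\ge1$.
- If $|\rho_i|\ge B/4\ge25$, then $T_i\ge0.2\rho_i^2-1.04|\rho_i|\ge1$.

Thus $T_i\succeq e_i/100$.

**Step 4: far pairs.** Fix $I=[a,a+\ell)$ with $J=J(I)$ nonempty. Both intervals have length at most $\lambda=2\nu\ell$. In this step, implied constants are independent of $\nu$ and $B$. We have
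$$\rho(I)=y(I)+\big(B^at_a-z(I)\big)-B^{a+\ell}t_{a+\ell}.$$
Each of the last two terms depends on one digit and is at most $2B^{a+\ell}$ in absolute value. There is a similar formula for $\rho(J)$.

Multiply the two formulas, apply Lemma C.1 to $y(I)y(J)$, and expand the other products digit by digit. This gives an identity, valid for all digit strings,
$$\rho(I)\rho(J)=\sum_{(g,g')}\Psi_{g,g'}\big(g(y),g'(y)\big),\qquad|\Psi_{g,g'}|\le W:=B^{2a-(\nu-1)\ell+O(\log\lambda)} .$$
There are $O(\lambda\log^3\lambda)$ pairs of wires $(g,g')$, and the pairs do not depend on $z$. Each $g$ reads only positions in $[a-1,a+\ell)$, and each $g'$ reads only positions below $a$.

For each pair, choose the bag $(y_{a-1},g,g')$. For each gate of the two circuits, choose the bag consisting of $y_{a-1}$, the gate and its inputs.

Let $y^\circ$ be obtained from $y$ by replacing the digits in $I$ with those that make $\rho_i=0$ throughout $I$. By $(*)$, these digits exist, are unique, and depend only on $y_{a-1}$. For a wire $g$ reading only $[a-1,a+\ell)$, put $\Delta_g=\mathbf 1[g(y)\ne g(y^\circ)]$. This is a function of $y_{a-1}$ and $g(y)$.

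The product $\rho(I)\rho(J)$ vanishes at $y^\circ$, and $g'(y^\circ)=g'(y)$. Hence
$$\rho(I)\rho(J)=\sum_{(g,g')}\Big[\Psi_{g,g'}\big(g(y),g'(y)\big)-\Psi_{g,g'}\big(g(y^\circ),g'(y)\big)\Big]\succeq-2W\sum_{(g,g')}\Delta_g .$$

For a gate $g$ with inputs $g_1,g_2,g_3$, we have $\Delta_g\preceq\Delta_{g_1}+\Delta_{g_2}+\Delta_{g_3}$. For $i\in I$, choose also the bag $(y_{a-1},y_{i-1},y_i)$. Then $(*)$ gives $\Delta_{y_i}\preceq\Delta_{y_{i-1}}+e_i$, and $\Delta_{y_{a-1}}=0$. The circuit has depth $O(\log^2\lambda)$, so $\Delta_g\preceq3^{O(\log^2\lambda)}\sum_{i\in I}e_i$. Altogether,
$$\rho(I)\rho(J)\succeq-B^{2a-(\nu-1)\ell+O(\log^2(\nu\ell))}\sum_{i\in I}e_i\succeq-\frac1{800\ell}\sum_{i\in I}B^{2i}e_i .\tag{8}$$
The last step holds for all $\ell\ge1$ once $\nu$ is a large enough absolute constant, which we now fix.

Each $i$ lies in one interval of each dyadic length, and $\sum_\ell1/\ell\le2$. Combining (7), Step 3 and (8) gives
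$$(y-z)^2\succeq\Big(\frac1{100}-\frac1{200}\Big)\sum_iB^{2i}e_i\succeq\frac1{200}\sum_ie_i .\tag{9}$$
We chose $O(n\log^3n)$ bags for each length $\ell$, and so $O(n\log^4n)$ in total.

**Step 5: strictly positive costs.** By $(*)$,
$$\mathbf 1[y_i\ne z_i]\preceq\mathbf 1[y_{i-1}\ne z_{i-1}]+e_i.$$
A gate or a bag can differ between $y$ and $z$ only if one of its inputs does, and this is again an inequality within one bag. So for every bag $\beta$, the function $\mathbf 1[\beta(y)\ne\beta(z)]$ is $\preceq$ a finite multiple of $\sum_ie_i$. By (9), for some $\mu>0$,
$$(y-z)^2\succeq\mu\sum_\beta\mathbf 1[\beta(y)\ne\beta(z)].$$
That is, $(y-z)^2=\sum_\beta c_\beta^z(\beta(y))$, where $c^z_\beta\ge0$ everywhere and $c^z_\beta\ge\mu$ away from $\beta(z)$. Setting $y=z$ shows that $c_\beta^z(\beta(z))=0$. The bags therefore form a quadratic code of size $B^{n-1}$ over an alphabet of size at most $B^{\nu+2}$.

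**Step 6: the alphabet.** If $K\ge100^{\nu+2}$, take $B=\lfloor K^{1/(\nu+2)}\rfloor$.

Otherwise take $B=100$, and replace each bag by the $O(1)$ bits $\mathbf 1[\beta(y)=\omega]$, one for each possible value $\omega$. For a disagreement with $z$, charge $\mu/2$ on the bit $\omega=\beta(z)$ and $c_\beta^z(\omega)-\mu/2$ on every other bit. When $\beta(y)\ne\beta(z)$, exactly two bits disagree, and their costs add up to $c_\beta^z(\beta(y))$.

In both cases $B\ge K^{\Omega(1)}$ and the length is $O(n\log^4n)$. Take $n=\Theta(k/\log^4k)$ so that the length is at most $k$. Pad with constant coordinates, and give unused symbols cost one. The size is $B^{n-1}\ge K^{c_0k/\log^4k}$. ∎

**Lemma C.1 (Fast Multiplication).** *Let $\lambda\ge2$ be a power of two. Let $U$ and $V$ be integers given by $\ell_1,\ell_2\le\lambda$ base-$B$ digits. There are two circuits, one reading only $U$ and one reading only $V$, of size $O(\lambda\log^3\lambda)$ and depth $O(\log^2\lambda)$, such that $UV$ is a sum of $O(\lambda\log^3\lambda)$ terms. Each term is a function of one wire from each circuit, and is at most $B^{\ell_1+\ell_2+O(\log\lambda)}$ in absolute value.*

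*Proof.* We follow [11, 12], keeping track of sizes. Regard the digit strings as polynomials in $R_N=\mathbb Q[X]/(X^N+1)$, where $N=2\lambda=2^e$. Their product does not wrap around.

For $e\ge2$, let $N_1=2^{\lfloor e/2\rfloor}$ and $N_2=2^{\lceil e/2\rceil}$. With $\xi=X^{N_1}$, an element of $R_N$ is a polynomial of degree less than $N_1$ in $X$ over the field $\mathbb Q[\xi]/(\xi^{N_2}+1)\cong R_{N_2}$. In that field, $\omega=\xi^{N_2/N_1}$ is a primitive $2N_1$-th root of unity, and multiplication by $\omega$ permutes coefficients up to sign.

The FFT evaluates each factor at all $2N_1$ powers of $\omega$, using $\log(2N_1)$ layers of $2N$ signed additions. This leaves $2N_1$ products in $R_{N_2}$. Interpolation averages signed coefficients of these products, and reduction by $X^{N_1}=\xi$ adds at most two such averages, up to sign.

Recurse until $e=1$, and then multiply directly. There are $\lceil\log e\rceil$ rounds. Each doubles the total number of coefficients and at most doubles the $\ell_1$ norm of the output weights. Hence every coefficient of the product has the form $\sum_i\gamma_iL_iL_i'$ with $\sum_i|\gamma_i|=O(e)$, over a common list of $O(eN)$ pairs. Here $L_i$ and $L_i'$ are linear forms in the digits of $U$ and $V$ respectively, computed by $O(e)$ layers of $O(eN)$ signed additions. Substituting $X=B$ in the $\ell_1+\ell_2-1$ possibly nonzero coefficients gives
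$$UV=\sum_iW_iL_iL_i',\qquad|W_i|=O(e)\,B^{\ell_1+\ell_2}.$$

All intermediate values are integers of absolute value at most $B2^{O(e)}$. Store each in $B$'s complement with $O(e)$ digits. A signed addition then takes $O(e)$ gates and depth $O(e)$ by ripple carry. Finally, $L_i$ is a sum of $O(e)$ functions of single digits, each bounded by $B^{O(e)}$, and the same holds for $L_i'$. Each $W_iL_iL_i'$ thus splits into $O(e^2)$ terms of the required form. ∎
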